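# Optimal Bernstein–von Mises Error for g-Priors and Other Scaled Priors with Unknown Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Gaussian linear regression with unknown error variance and $p\to\infty$ covariates, $p=o(n)$. The prior gives $\beta/\sigma$ an arbitrary distribution, independent of $\sigma$, and gives $\sigma$ a fixed prior from a class that includes inverse gamma priors on $\sigma^2$. We determine asymptotically the smallest Bernstein–von Mises error that such priors can attain, in total variation and in every $\alpha$-divergence with $0<\alpha<1$. With $\lambda=\beta_0^TX^TX\beta_0/\sigma_0^2$, the error can tend to zero if and only if $p=o(n^{2/3}+\lambda^{1/2})$, even when the prior may depend on the true parameter. For $\lambda\asymp n$, the choice $g=n$ is asymptotically optimal among all mixtures of $g$-priors. We also find the limiting error for product moment priors with unknown variance, under eigenvalue, signal size and selection consistency conditions.

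## 1. Introduction

The Bernstein–von Mises (BVM) theorem says that a posterior distribution is close to a normal distribution centered at an efficient estimator, with the sampling covariance of that estimator. When the number $p$ of covariates grows with the sample size $n$, one wants to know how fast it may grow.

There are many sufficient conditions. Ghosal (1999) required $p^4\log p=o(n)$ in linear models, and Katsevich (2024) reached $p^2=o(n)$, up to a model-dependent factor, in generalized linear models. For Gaussian errors of known variance, Bontemps (2011) showed that a sufficiently diffuse normal prior allows every $p\le n$. With unknown variance and independent priors on $\beta$ and $\sigma^2$, Yano and Kato (2020) obtained $p^2(\log n)^3=o(n)$.

Fang and Ghosh (2024) treated a hierarchical $g$-prior (Zellner, 1986; Liang et al., 2008), with known or unknown variance, for $p=O(n^{1/4})$ and signal strength $\lambda\asymp n$. They also treated the nonlocal priors of Johnson and Rossell (2012) with known variance, and left the unknown variance case open.

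We ask how far the unknown variance result can be improved by any choice of prior of this kind. Under both families, $\beta/\sigma$ is independent of $\sigma$. This form is also the one required by the invariance criteria of Bayarri et al. (2012). We keep it, fix the prior on $\sigma$, and leave the distribution of $\beta/\sigma$ completely free.

For $p\to\infty$ and $p=o(n)$, we find the smallest attainable BVM error with its exact constant. When $\lambda\asymp n$, the exponent $1/4$ can be raised to any number below $2/3$. At $p\asymp n^{2/3}$ every such prior fails at every such parameter value, including a prior designed for that value. We also settle the unknown variance case for product moment priors, under the conditions listed in Section 4.

The mechanism behind the lower bound was pointed out by Moran, Ročková and George (2019). They showed that conjugate priors can underestimate $\sigma^2$ when $p$ is comparable to $n$, and noted that a well-tuned prior scale avoids this. Our result shows that no tuning can correct the variance without spoiling the normal approximation in another way.

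Three other works are related. Finocchio and Schmidt-Hieber (2020) proved that, in a sequence model, every i.i.d. prior on the means gives an inconsistent posterior for $\sigma^2$ at some parameter value. The preprint arXiv:2612.38493 finds an obstruction to efficient inference on $\sigma^2$ for a class of sparse shrinkage priors. Sparks, Khare and Ghosh (2015) characterized posterior consistency under $g$-priors. We know of no earlier lower bound for the BVM error of $\beta$ over all distributions of $\beta/\sigma$.

Section 2 introduces the divergences and two lemmas. Section 3 gives the lower bound and the priors that attain it. Section 4 treats nonlocal priors, and Section 5 contains some remarks. The main results are proved in Section 6.

## 2. Some Preliminary Results

### 2.1 Divergence criteria

Fix a continuous, concave, nondecreasing function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$, $\varphi(1)=1$ and $\varphi(x)/x\to0$ as $x\to\infty$. For probability measures $Q$ and $P$, let $R$ be the density, with respect to $P$, of the absolutely continuous part of $Q$. Put
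$$D_\varphi(Q,P)=1-\int\varphi(R)\,dP\in[0,1].$$
The choice $\varphi(x)=\min(x,1)$ gives the total variation distance $TV$. The choice $\varphi(x)=x^\alpha$ gives $\alpha(1-\alpha)$ times the $\alpha$-divergence. For $\alpha=1/2$ this is $H^2/2$, where $H^2=\int(\sqrt{dQ}-\sqrt{dP})^2$.

We use two elementary facts. Uniform integrability gives
$$R_n\ge0,\quad ER_n\le1,\quad R_n\Rightarrow R\qquad\Longrightarrow\qquad E\varphi(R_n)\to E\varphi(R).\tag{1}$$
Subadditivity of $\varphi$ and Jensen's inequality give
$$|D_\varphi(Q,P)-D_\varphi(Q',P)|\le\varphi\{2\,TV(Q,Q')\}.\tag{2}$$

Our limits are expressed through
$$\Delta(\delta)=D_\varphi\{N(\delta,1),N(0,1)\}=1-E\varphi(e^{\delta Z-\delta^2/2}),\qquad Z\sim N(0,1),$$
with $\Delta(\infty)=1$. This function is continuous on $[0,\infty]$ and vanishes only at $0$. It equals $2\Phi(\delta/2)-1$ for total variation, and $1-e^{-\alpha(1-\alpha)\delta^2/2}$ for $\varphi(x)=x^\alpha$.

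### 2.2 Spherical averages and normal mixtures

The first lemma is what allows us to dispense with all smoothness assumptions on the prior. The spectral method behind it is classical; see Klartag and Regev (2011) for another use in high dimension.

**Lemma 1.** *Let $l\ge8$, and let $(u,v)$ be uniformly distributed over the pairs of unit vectors in $\mathbb R^l$ at angle $\psi$. For complex Borel functions $F_1,F_2$ bounded by $1$, put $\mathcal K(\psi)=EF_1(u)F_2(v)$. Then for $0<\psi\le\psi'\le\pi/2$,*
$$|\mathcal K(\psi')-\mathcal K(\psi)|\le\frac{3(\psi'-\psi)}{\sin\psi}\left(1+\frac1{\sqrt{l-1}\,\sin\psi}\right).$$

*Proof:* We use two standard facts (Atkinson and Han, 2012, Chapter 2). First, averaging over $v$ at angle $\psi$ from $u$ multiplies spherical harmonics of degree $j$ by the normalized Gegenbauer polynomial $P_j(\cos\psi)$. Second,
$$P_j(\cos\psi)=Ez^j,\qquad z=\cos\psi+ix\sin\psi,$$
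where $x$ is one coordinate of a uniform unit vector in $\mathbb R^{l-1}$.

By the first fact and Cauchy–Schwarz, $\mathcal K(\psi)=\sum_jc_jP_j(\cos\psi)$ with $\sum_j|c_j|\le1$. Next, $|dz/d\psi|\le\sin\psi+|x|$, and
$$j|z|^{j-1}\le\frac1{1-|z|}\le\frac2{1-|z|^2}=\frac2{(1-x^2)\sin^2\psi}.$$
Since $x^2\sim\mathrm{Beta}(\tfrac12,\tfrac{l-2}2)$, we have $Ex^2=1/(l-1)$ and $E(1-x^2)^{-2}\le2$. Therefore, for every $j$,
$$\Big|\frac d{d\psi}P_j(\cos\psi)\Big|\le2\sqrt2\,\frac{\sin\psi+(l-1)^{-1/2}}{\sin^2\psi}.$$
The right side decreases on $(0,\pi/2]$, and integration proves the lemma. ∎

**Lemma 2.** *Let $Q_n$ be the law of $b_n+\sigma\Sigma_n^{1/2}Z$, where $Z\sim N(0,I_p)$ and $\sigma>0$ is independent of $Z$. Suppose that $|b_n|\to h_1<\infty$, that $s_n\to1$, and that $\|\Sigma_n-s_nI\|_F\to0$ in Frobenius norm. Suppose also that, in probability, $\sigma\to1$ and $\sqrt{p/2}\,(\sigma^2s_n-1)\to h_2\in[-\infty,\infty]$. Then*
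$$D_\varphi\{Q_n,N(0,I_p)\}\to\Delta\Big(\sqrt{h_1^2+h_2^2}\Big).$$

*Proof:* Note that $h_2\ne0$ forces $p\to\infty$. Suppose $h_2$ is finite, and put $v=1+h_2\sqrt{2/p}$. Then $\|\sigma^2\Sigma_n-vI\|_F\to0$ in probability. Pinsker's inequality and convexity give $TV\{Q_n,N(b_n,vI)\}\to0$.

The log likelihood ratio of $N(b_n,vI)$ to $N(0,I)$ at $Z$ is
$$b_n^TZ+h_2\frac{|Z|^2-p}{\sqrt{2p}}-\frac{h_1^2+h_2^2}2+o_P(1).$$
It is asymptotically normal with variance $h_1^2+h_2^2$, so (1) and (2) apply.

If $h_2$ is infinite, the squared norm is $\sigma^2s_np+O_P(\sqrt p)$ under $Q_n$ and $p+O_P(\sqrt p)$ under $N(0,I)$. The likelihood ratio then tends to zero in probability, and (1) applies. ∎

When Lemma 2 is used for a posterior, we pass to subsequences and to events of probability tending to one on which its hypotheses hold uniformly.

### 2.3 Notations

The model is $Y\sim N(X\beta,\sigma^2I_n)$, where $X$ has full column rank $p<n$. The true values are $\beta_0$, which may depend on $n$, and $\sigma_0$, which is fixed. Let $\hat\beta$ be the least squares estimator. Put
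$$\theta=\frac{(X^TX)^{1/2}\beta}{\sigma_0},\qquad y=\frac{(X^TX)^{1/2}\hat\beta}{\sigma_0},\qquad S=\frac{|Y-X\hat\beta|^2}{\sigma_0^2}.$$
Then $y\sim N(\theta_0,I_p)$ and $S\sim\chi^2_{n-p}$ are independent. The signal strength is $\lambda=|\theta_0|^2$. The BVM error of a prior $\pi$ is
$$\mathcal E(\pi,\beta_0)=E_0D_\varphi\{\pi(\beta\mid Y),\,N(\hat\beta,\sigma_0^2(X^TX)^{-1})\}.$$
By (1) and (2), whether this tends to zero does not depend on $\varphi$.

## 3. Optimal Bernstein–von Mises error for g-priors and other scaled priors

Fix $d\ge0$ and a positive function $k$ such that $x\mapsto\log k(e^x)$ is uniformly continuous on $\mathbb R$. We call a prior **scaled** if $\beta/\sigma$ has a probability distribution $G_n$, independent of $\sigma$, and $\sigma$ has the possibly improper density
$$\pi(\sigma)\propto k(\sigma)\,\sigma^{-1}e^{-d/(2\sigma^2)}.\tag{3}$$
The prior $\sigma^2\sim IG(c/2,d/2)$ corresponds to $k(\sigma)=\sigma^{-c}$. The prior $1/\sigma$ and the half-Cauchy prior are also of the form (3). Since $k(\sigma)\le C\max(\sigma,1/\sigma)^C$ for some $C$, the posterior is almost surely proper for large $n$.

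Nothing is assumed about $G_n$. It may be singular, and it may depend on $n$, $X$ and the true parameter. Every mixture of the $g$-priors $\beta\mid g,\sigma\sim N(0,g\sigma^2(X^TX)^{-1})$, with $g$ independent of $\sigma$, is a scaled prior.

### 3.1 The lower bound

To treat pointwise and uniform statements together, take $\theta_*\in\mathbb R^p$ and $\gamma\ge0$, both depending on $n$. Let $\Theta_n$ be the set of $\beta_0$ for which
$$\theta_0=\theta_*+\zeta,\qquad\zeta^T\theta_*=0,\qquad|\zeta|^2=\gamma.$$
On this set $\lambda=|\theta_*|^2+\gamma$. If $\gamma=0$, it is a single point. If $\theta_*=0$, it consists of all $\beta_0$ of signal strength $\lambda$. Define
$$J_n=\lambda+\frac{2n^2}p+\frac{n^2}{p+\gamma},\qquad\delta_n=\frac p{\sqrt{J_n}}.$$

**Theorem 1.** *Let $p\to\infty$ and $p<n$. For every sequence of scaled priors $\pi_n$,*
$$\sup_{\beta_0\in\Theta_n}\mathcal E(\pi_n,\beta_0)\ge\Delta(\delta_n)-o(1).$$

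### 3.2 Priors that attain the bound

**Theorem 2.** *Let $p\to\infty$ and $p=o(n)$. For each prior (3) on $\sigma$, there are scaled priors $\pi_n$, depending on $\Theta_n$, with*
$$\sup_{\beta_0\in\Theta_n}\mathcal E(\pi_n,\beta_0)=\Delta(\delta_n)+o(1).$$
*If $\theta_*=0$ and $\lambda/p\to\infty$, one may take the $g$-prior with $1+g=J_n/p$. If moreover $\lambda=O(n)$, one may take $g=n$.*

For $\gamma=0$ we have $\delta_n^2=p^3/(3n^2+p\lambda)$, which gives the critical dimension at once.

**Corollary 1.** *Let $p\to\infty$ and $p=o(n)$, and let $\beta_0$ be any sequence of true values. Some sequence of scaled priors satisfies the BVM theorem at $\beta_0$ if and only if*
$$p=o(n^{2/3}+\lambda^{1/2}).$$

The next corollary uses the signal strength assumed by Fang and Ghosh (2024).

**Corollary 2.** *Let $p\to\infty$, $p=o(n)$, $\lambda\asymp n$ and $p^3/n^2\to\kappa\in[0,\infty]$. The smallest attainable limiting errors are as follows.*

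| Priors and criterion | $E_0\,TV$ | $E_0H^2$ |
|---|---|---|
| Scaled priors, at any given $\beta_0$ | $2\Phi(\sqrt{\kappa/12})-1$ | $2(1-e^{-\kappa/24})$ |
| Scaled priors, worst case over $\beta_0$ of strength $\lambda$ | $2\Phi(\sqrt{\kappa/8})-1$ | $2(1-e^{-\kappa/16})$ |
| Mixtures of $g$-priors, at any given $\beta_0$ | $2\Phi(\sqrt{\kappa/8})-1$ | $2(1-e^{-\kappa/16})$ |

*The last two rows are attained by $g=n$.*

Thus knowledge of the true parameter improves the constant but not the exponent. For $0<\kappa<\infty$, the prior that we construct for the first row has a density that increases, within a large ball, away from the line through $\theta_0$.

## 4. Bernstein–von Mises theorem for nonlocal priors

Now let the prior also select a model, independently of $\sigma$. Write $\mathbf t$ for the true model, $s\ge1$ for its size and $X_{\mathbf t}$ for its design matrix. The normal approximation becomes $N(\hat\beta_{\mathbf t},\sigma_0^2(X_{\mathbf t}^TX_{\mathbf t})^{-1})$, with all other coordinates equal to zero.

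The product moment (pMOM) and product inverse moment priors of Johnson and Rossell (2012), combined with (3), are scaled priors. The lower bound applies to them in the following form.

**Corollary 3.** *If $s\to\infty$, Theorem 1 holds for this normal approximation with $(X,p)$ replaced by $(X_{\mathbf t},s)$.*

On the true model, the pMOM prior has density
$$\pi(\beta_{\mathbf t}\mid\sigma^2)\propto(\sigma^2)^{-rs-s/2}\exp\Big(-\frac{\beta_{\mathbf t}^TA_{\mathbf t}\beta_{\mathbf t}}{2\tau\sigma^2}\Big)\prod_{j\in\mathbf t}\beta_j^{2r}.$$
We fix $\tau>0$ and the integer $r\ge1$, and take $\sigma^2\sim IG(c/2,d/2)$.

**Theorem 3.** *Let $s=o(n)$, and assume that:*

1. *the eigenvalues of $X_{\mathbf t}^TX_{\mathbf t}/n$ are bounded away from zero;*
2. *$A_{\mathbf t}$ is positive definite with bounded eigenvalues;*
3. *the $|\beta_{0j}|$, $j\in\mathbf t$, are bounded away from zero and infinity.*

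*Then the BVM error of the posterior conditional on $\mathbf t$ is $\Delta(\epsilon_n)+o(1)$, where*
$$\epsilon_n=\frac{\sqrt{s/2}}n\left|(2r+1)s-\frac{\beta_{0\mathbf t}^TA_{\mathbf t}\beta_{0\mathbf t}}{\tau\sigma_0^2}\right|.$$
*If $\pi(\mathbf t\mid Y)\to1$ in probability, the same holds for the full posterior.*

Johnson and Rossell (2012) give conditions for this selection consistency. Under the hypotheses of Theorem 3, the BVM theorem with unknown variance holds whenever $s=o(n^{2/3})$.

This range cannot be enlarged in general. If $A_{\mathbf t}=I$ and all nonzero $\beta_{0j}^2$ equal a constant other than $(2r+1)\tau\sigma_0^2$, then $\epsilon_n\asymp s^{3/2}/n$. Here $\lambda\gg s^2$, so the failure belongs to the pMOM prior and is not forced by Corollary 3.

## 5. Discussion

The obstruction in Theorem 1 comes from scaling the prior on $\beta$ by an unknown $\sigma$. With known variance and $\lambda=O(n)$, the choice $g=n$ works for all $p\le n$ by Theorem 1 of Bontemps (2011). With unknown variance and the unscaled prior $\pi(\beta,\sigma)\propto1/\sigma$, the posterior of $\sigma^2/\sigma_0^2$ is $S/\chi^2_{n-p}$. Lemma 2 then gives the BVM theorem for all $p=o(n)$.

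Our results concern the whole coefficient vector and do not exclude normality of a fixed number of its coordinates. They do not cover priors on $\sigma$ that change with $n$ or violate (3). We also do not claim that the fixed hyperprior of Fang and Ghosh (2024) reaches the limit $n^{2/3}$.

## 6. Proofs

Rescaling $Y$, $\beta$ and $\sigma$ preserves the form (3), so we take $\sigma_0=1$. Write $\eta=\theta/\sigma$ and $\mu=|\theta_*|$.

**Proof of Theorem 1:**

By passing to subsequences, assume $\delta_n\to\delta\in(0,\infty]$; the case $\delta=0$ is trivial. Then $J_n=O(p^2)$, so
$$n/p^2\to0,\qquad\gamma=O(p^2).\tag{4}$$

Choose coordinates in which $\theta_*=(\mu,0,\dots,0)$. Draw $\theta_0=(\mu,\zeta)$ with $\zeta$ uniform on the sphere of radius $\sqrt\gamma$ in $\mathbb R^{p-1}$. Then draw the data $(y,S)$, and put $\theta=y+w$ with an independent $w\sim N(0,I_p)$. All probabilities below refer to this joint law.

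Let $R_n$ be the density at $\theta$ of the absolutely continuous part of the posterior with respect to $N(y,I)$. Then $ER_n\le1$, and the average of $\mathcal E(\pi_n,\beta_0)$ over $\zeta$ is $1-E\varphi(R_n)$. It suffices to prove
$$\limsup E\varphi(R_n)\le1-\Delta(\delta).\tag{5}$$

*Step 1: the form of the posterior.* Put
$$q=d+S+|y-\theta|^2,\qquad x=\theta/\sqrt q.$$
An atom of the prior at $\eta=0$ does not contribute to $R_n$. Off zero, write $\eta=\varrho e$ with $|e|=1$, and disintegrate its prior as $G_e(d\varrho)\nu(de)$. Let $\nu'$ be the density of the absolutely continuous part of $\nu$ with respect to surface measure.

The posterior of $(\sigma,\varrho,e)$ is proportional to
$$k(\sigma)\sigma^{-n-1}e^{-q/(2\sigma^2)}\,d\sigma\,G_e(d\varrho)\,\nu(de).$$
Substitute $\sigma=|\theta|/\varrho$ and divide by the polar Jacobian $|\theta|^{p-1}$. The absolutely continuous part of the posterior of $\theta$ then has Lebesgue density proportional to $q^{-(n+p)/2}\mathcal H(x,q)$, where
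$$\mathcal H(x,q)=\frac{\nu'(x/|x|)}{|x|^{n+p}}\int\varrho^n\,k\Big(\frac{|x|\sqrt q}{\varrho}\Big)\,e^{-\varrho^2/(2|x|^2)}\,G_{x/|x|}(d\varrho).$$

Under our joint law, $q-d\sim\chi^2_n$, so $q=n+O_P(\sqrt n)$. Uniform continuity of $\log k(e^{\cdot})$ gives $\mathcal H(x,q)=\mathcal H(x,n)e^{o_P(1)}$. Dividing by the normal density, we obtain
$$R_n=\exp\{L_1(y,S)+L_2(x)+\ell(q)+o_P(1)\},\qquad\ell(q)=\frac q2-\frac{n+p}2\log q.\tag{6}$$
Here $L_1$ is real valued and $L_2=\log\mathcal H(\cdot,n)$ takes values in $[-\infty,\infty)$ almost surely. We use nothing about these two functions except measurability.

*Step 2: rotation invariants.* Write $y=(y_1,y')$, $\theta=(\theta_1,\theta')$ and $w=(w_1,w')$. Put
$$\rho=|y'|,\qquad w_2=\frac{y'^Tw'}\rho,\qquad\chi=|w|^2-w_1^2-w_2^2,\qquad w_3=\frac{\chi-p}{\sqrt{2p}}.$$
Given $\mathcal O=(y_1,\rho,S)$, the variables $w_1,w_2,\chi$ are independent with laws $N(0,1)$, $N(0,1)$ and $\chi^2_{p-2}$. By Stirling's formula, the density of $W=(w_1,w_2,w_3)$ converges locally uniformly to the standard normal density on $\mathbb R^3$.

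Let $B=|\theta'|^2=(\rho+w_2)^2+\chi$ and $\xi=(\theta_1,B,q)$. Then
$$w_1=\theta_1-y_1,\qquad2\rho w_2=B-q-\rho^2+d+S+w_1^2,\qquad\chi=q-d-S-w_1^2-w_2^2.\tag{7}$$
For fixed $\mathcal O$, these equations define a bijection $\xi\leftrightarrow W$ of $\mathbb R^3$ with constant Jacobian. Let $f$ be the conditional density of $\xi$ given $\mathcal O$.

The joint law is invariant under simultaneous rotation of $y'$ and $\theta'$. Hence, given $(\mathcal O,\xi)$, the vectors $u=y'/\rho$ and $v=\theta'/\sqrt B$ form a uniform pair of unit vectors in $\mathbb R^{p-1}$. Their angle $\psi$ satisfies
$$\sin\psi=\sqrt{\chi/B},\qquad\cos\psi=(\rho+w_2)/\sqrt B.$$
Computing means and variances gives
$$\theta_1=\mu+O_P(1),\qquad\rho^2=p+\gamma+O_P(\sqrt{p+\gamma}),\qquad B=2p+\gamma+O_P(\sqrt{p+\gamma}).\tag{8}$$

*Step 3: a dilation that leaves $x$ unchanged.* Define
$$m=\Big(\mu,\ \frac{2p+\gamma-n}{\sqrt{p+\gamma}},\ n\sqrt{2/p}\Big),\qquad T_n=\frac{m^TW}{|m|},\qquad\delta_n'=\frac p{|m|}.$$
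Then $T_n\Rightarrow N(0,1)$. Also
$$|m|^2-J_n=3p-2n-\frac{p(2n-p)}{p+\gamma}=O(n),$$
so $\delta_n'\to\delta$ by (4).

Fix $t\in\mathbb R$ and put $\varepsilon=t/|m|$. Note that $|\varepsilon m_j|\le|t|$ for each $j$, and that $|\varepsilon|\le|t|\sqrt{p/2}/n\to0$. Keeping $\mathcal O$ fixed, replace $\xi$ by
$$\tilde\xi=(e^\varepsilon\theta_1,\ e^{2\varepsilon}B,\ e^{2\varepsilon}q).$$
A tilde will denote a quantity computed from $\tilde\xi$. By (7) and (8),
$$\begin{aligned}
\tilde w_1-w_1&=(e^\varepsilon-1)\theta_1=\varepsilon m_1+o_P(1),\\
\tilde w_2-w_2&=\frac{(e^{2\varepsilon}-1)(B-q)+O_P(1)}{2\rho}=\varepsilon m_2+o_P(1),\\
\tilde w_3-w_3&=\frac{(e^{2\varepsilon}-1)q+O_P(1)}{\sqrt{2p}}=\varepsilon m_3+o_P(1).
\end{aligned}$$
In the second line, the fluctuations of $B-q$ contribute $O_P\{|\varepsilon|(1+\sqrt{n/p})\}=o_P(1)$.

Thus $\tilde W=W+tm/|m|+o_P(1)$ and $\tilde T_n=T_n+t+o_P(1)$. The local convergence of the density of $W$ gives
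$$\Lambda_n:=e^{5\varepsilon}\frac{f(\tilde\xi)}{f(\xi)}=e^{-tT_n-t^2/2}+o_P(1).\tag{9}$$
The dilation has Jacobian $e^{5\varepsilon}$, so $E\Lambda_n\le1$. The weak limit of $\Lambda_n$ has mean one. Therefore $E\Lambda_n\to1$, and $\Lambda_n$ is uniformly integrable. A change of variables now shows that, for every measurable $\Gamma$ with $|\Gamma|\le1$,
$$|E\,\Gamma(\mathcal O,\xi)-E\{\Gamma(\mathcal O,\tilde\xi)\Lambda_n\}|\le1-E\Lambda_n\to0.\tag{10}$$

We need two more properties of the dilation. First, by (4) and $|\varepsilon|n/p\le|t|/\sqrt{2p}$,
$$\ell(\tilde q)-\ell(q)=\varepsilon(q-n-p)+O(\varepsilon^2q)=-\delta_n'\{t+o_P(1)\}.$$
Consequently,
$$\ell(\tilde q)/\delta_n'+\tilde T_n=\ell(q)/\delta_n'+T_n+o_P(1).\tag{11}$$

Second, $\sin\tilde\psi/\sin\psi\to1$ in probability, and $\sin^2\psi=\{1+o_P(1)\}\,p/(2p+\gamma)$. Both cosines are positive with probability tending to one, so both angles are at most $\pi/4+o_P(1)$. Using (4) again,
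$$|\tilde\psi-\psi|=o_P(\sin\psi),\qquad(\sqrt p\,\sin\psi)^{-1}=O_P(1).\tag{12}$$

*Step 4: asymptotic independence.* Put
$$V_n=\{L_1(y,S)+L_2(x)+\ell(q)\}/\delta_n'+T_n,$$
so that (6) reads
$$R_n=\exp\{\delta_n'(V_n-T_n)+o_P(1)\}.\tag{13}$$

Fix $h\in\mathbb R$, and interpret an exponential $e^{ih(-\infty)}$ as zero. By Step 2,
$$\Gamma(\mathcal O,\xi):=E(e^{ihV_n}\mid\mathcal O,\xi)=e^{ih\{\ell(q)/\delta_n'+T_n\}}\,\mathcal K(\psi),$$
where $\mathcal K$ is the function of Lemma 1 for
$$F_1(u)=e^{ihL_1((y_1,\rho u),S)/\delta_n'},\qquad F_2(v)=e^{ihL_2(\theta_1/\sqrt q,\ \sqrt{B/q}\,v)/\delta_n'}.$$
We set $\Gamma=0$ where $f=0$.

The dilation changes neither $F_1$ nor $F_2$. Hence (11), (12) and Lemma 1 give $\Gamma(\mathcal O,\tilde\xi)-\Gamma(\mathcal O,\xi)\to0$ in probability. Since $\Lambda_n$ is a uniformly integrable function of $(\mathcal O,\xi)$, (10) yields
$$E\{e^{ihV_n}(1-\Lambda_n)\}\to0.$$
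By Fourier inversion and dominated convergence, $E\{F(V_n)(1-\Lambda_n)\}\to0$ for every smooth, compactly supported $F$ on $\mathbb R$, extended by zero at $\pm\infty$.

The pair $(V_n,T_n)$ does not depend on $t$. Pass to a subsequence along which it converges in law to $(V,T)$ in $[-\infty,\infty]\times\mathbb R$. By (9),
$$EF(V)=E\{F(V)e^{-tT-t^2/2}\}\qquad\text{for all }t\in\mathbb R.$$
Uniqueness of Laplace transforms shows that, on the event $|V|<\infty$, the variable $T$ is standard normal and independent of $V$.

*Step 5: conclusion.* Suppose first that $\delta<\infty$. By (13), $R_n\Rightarrow e^{\delta V}e^{-\delta T}$. By Fatou's lemma this limit has mean at most one, so $V<\infty$ almost surely. As $T$ is standard normal unconditionally, it is also standard normal on the remaining event $V=-\infty$.

Thus $T$ and $V$ are independent, and $Ee^{\delta V}\le e^{-\delta^2/2}$. By (1), Jensen's inequality given $T$, and monotonicity of $\varphi$,
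$$\lim E\varphi(R_n)=E\varphi(e^{\delta V}e^{-\delta T})\le E\varphi(e^{-\delta T-\delta^2/2})=1-\Delta(\delta).$$

Suppose next that $\delta=\infty$. Step 4 gives $P(V=T)=0$. By (13), $P(|\log R_n|\le K)\to0$ for every fixed $K$. Markov's inequality gives $P(R_n>e^K)\le e^{-K}$. Hence $R_n\to0$ in probability, and $E\varphi(R_n)\to0$ by (1). This proves (5). ∎

**Proof of Theorem 2:**

By Theorem 1, only an upper bound is needed. Since $\mathcal E\le1$, it suffices to treat subsequences on which $\delta_n$ has a finite limit.

Let $P_*$ be the projection onto the span of $\theta_*$, and put $\rho_0^2=p+\gamma$. For real sequences $\omega_1,\omega_2\to0$, let $\Omega=\omega_1P_*+\omega_2(I-P_*)$. Give $\eta$ the possibly improper density
$$\exp\{-\tfrac12\eta^T\Omega(I-\Omega)^{-1}\eta\}.\tag{14}$$
Assume that the vector
$$a=\Big(\omega_1\mu,\ \ \omega_2\rho_0,\ \ \frac{\sqrt{p/2}}n\{p-\omega_1\mu^2-\omega_2(\rho_0^2-n)\}\Big)$$
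is bounded. We first show that the BVM error is $\Delta(|a|)+o(1)$.

Put $U=d+S+y^T\Omega y$. On the event $U>0$, completing the square gives
$$\theta\mid\sigma,Y\sim N\{(I-\Omega)y,\ \sigma^2(I-\Omega)\},\qquad\pi(\sigma\mid Y)\propto k(\sigma)\sigma^{-n-1}e^{-U/(2\sigma^2)}.$$
For $\beta_0\in\Theta_n$, we have $|P_*y|^2=\mu^2+O_P(1+\mu)$ and $|(I-P_*)y|^2=\rho_0^2+O_P(\rho_0)$. It follows that
$$|\Omega y|^2=a_1^2+a_2^2+o_P(1),\qquad U/n=1+\omega_2-a_3\sqrt{2/p}+O_P(n^{-1/2}).$$
In particular $U/n\to1$, so $U>0$ with probability tending to one.

If $k\equiv1$, the posterior of $\sigma^2$ is $U/\chi^2_n$. Under this law, $k(\sigma)/k(1)\to1$ in $L^1$ for any admissible $k$, by continuity and the polynomial bound on $k$. By (2), we may therefore take $k\equiv1$.

Then $\sigma^2=U/n+O_P(n^{-1/2})$. Since $\sqrt p\,\omega_2^2\le|a_2\omega_2|\to0$ and $p=o(n)$,
$$\sqrt{p/2}\,\{\sigma^2(1-\omega_2)-1\}=-a_3+o_P(1).$$
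Lemma 2, with $b_n=-\Omega y$, $\Sigma_n=I-\Omega$ and $s_n=1-\omega_2$, gives the error $\Delta(|a|)+o(1)$.

Now choose
$$\omega_1=\frac p{J_n},\qquad\omega_2=\frac p{J_n}\Big(1-\frac n{\rho_0^2}\Big).$$
Both tend to zero because $J_n\ge2n^2/p$. Put
$$K_n=\mu^2+(\rho_0-n/\rho_0)^2=J_n-2n^2/p-(2n-p).$$
Then
$$a_1^2+a_2^2=\frac{p^2}{J_n^2}K_n,\qquad a_3=\frac p{J_n}\,\frac{\sqrt{p/2}}n\,(J_n-K_n)=\frac p{J_n}\,n\sqrt{2/p}\,\{1+o(1)\}.$$
Therefore $|a|^2=\delta_n^2\{1+o(1)\}$.

To obtain a proper $G_n$, restrict (14) to a centered ball and normalize. On $U>0$, the resulting posterior converges in total variation to the one above as the radius increases. The errors are constant on $\Theta_n$, because these priors are invariant under the rotations that fix $\theta_*$. By (2) and dominated convergence, a sufficiently large radius for each $n$ changes the error by $o(1)$.

Finally, let $\theta_*=0$ and $\lambda/p\to\infty$. Then $J_n=(\lambda+2n^2/p)\{1+o(1)\}$, and the $g$-prior is (14) with $\omega_1=\omega_2=1/(1+g)$. For $1+g=J_n/p$,
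$$a_1=0,\qquad a_2^2=\frac{p^2}{J_n^2}(\lambda+p),\qquad a_3^2=\frac{p^2}{J_n^2}\,\frac{2n^2}p\{1+o(1)\},$$
so again $|a|^2=\delta_n^2\{1+o(1)\}$. If $\lambda=O(n)$ and $g=n$, then $a_2\to0$ and $a_3^2=p^3/(2n^2)+o(1)=\delta_n^2+o(1)$. ∎

**Proof of the corollaries:**

For Corollary 1, take $\gamma=0$. Then $\delta_n\to0$ if and only if $\min(p^3/n^2,\,p^2/\lambda)\to0$, which is the stated condition.

In Corollary 2, $\delta_n^2\to\kappa/3$ for $\gamma=0$, and $\delta_n^2\to\kappa/2$ for $\gamma=\lambda$. This gives the first two rows. A mixture of $g$-priors is rotation invariant in $\theta$, so its error depends on $\beta_0$ only through $\lambda$. This gives the third row.

For Corollary 3, let $\mathcal L$ be the subspace of vectors that vanish outside $\mathbf t$. If $G_n(\mathcal L)=0$, the error equals one. Otherwise, $G_n(\cdot\mid\mathcal L)$ defines a scaled prior for the regression on $X_{\mathbf t}$. The restriction of the full posterior to $\mathcal L$ is a multiple, at most one, of the posterior under this prior. As $\varphi$ is nondecreasing, the full posterior has at least as large an error. ∎

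**Proof of Theorem 3:**

We condition on the true model and drop the subscript $\mathbf t$. Put
$$A'=A/\tau,\qquad C=X^TX+A',\qquad\tilde\beta=C^{-1}X^TY,$$
and let $N=n+c+2rs$ and $U=d+S+\hat\beta^TA'\tilde\beta$. Define $\Pi^0$ by
$$\beta\mid\sigma^2\sim N(\tilde\beta,\sigma^2C^{-1}),\qquad\sigma^2\sim U/\chi^2_N.$$
Completing the square shows that the posterior is $\Pi^0$ reweighted by $F=\prod_j(\beta_j/\tilde\beta_j)^{2r}$.

We have $|\beta_0|^2=O(s)$, $|\hat\beta-\beta_0|^2=O_P(s/n)$ and $\hat\beta-\tilde\beta=C^{-1}A'\hat\beta$. Assumptions 1–3 therefore give
$$|X(\hat\beta-\tilde\beta)|^2=O_P(s/n),\qquad U=n-s+\beta_0^TA'\beta_0+O_P(\sqrt n),$$
$$\|(X^TX)^{1/2}C^{-1}(X^TX)^{1/2}-I\|_F=O(\sqrt s/n).$$
Under $\Pi^0$ it follows that $\sigma\to1$ and
$$\sqrt{s/2}\,(\sigma^2-1)=\frac{\sqrt{s/2}}N\{\beta_0^TA'\beta_0-(2r+1)s\}+o_P(1).$$
Since $N/n\to1$, Lemma 2 shows that $\Pi^0$ has error $\Delta(\epsilon_n)+o(1)$. By (2), it remains to prove that $F\to1$ in $L^1(\Pi^0)$.

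Work on events of probability tending to one on which $U/n\to1$ and $\min_j|\tilde\beta_j|$ is bounded away from zero. Put $x_j=\beta_j/\tilde\beta_j-1$. Then $x=\sigma MZ$, where $Z\sim N(0,I_s)$ and the operator norm satisfies $\|M\|^2=O(1/n)$.

Uniformly over $\sigma\le2$, the sum $\sum_jx_j$ is centered normal with variance $O(s/n)$, and $|x|^2\le O(1/n)|Z|^2$. Hence $F\to1$ in probability. Moreover,
$$F^2\le\exp\Big(4r\sum_jx_j+2r|x|^2\Big),$$
and the right side has bounded expectation by Cauchy–Schwarz. Thus $E_{\Pi^0}\{|F-1|\,1_{\sigma\le2}\}\to0$.

For $\sigma>2$, there is a constant $K$ such that
$$F\le\sigma^{2rs}e^{2r\sqrt s\,|MZ|}\le\sigma^{2rs}e^{K|Z|}.$$
For large $n$,
$$Ee^{K|Z|}\le e^{K^2}2^{s/2},\qquad E_{\Pi^0}\sigma^{4rs}=\prod_{i=1}^{2rs}\frac U{N-2i}\le2^{2rs},$$
and the Chernoff bound gives $\Pi^0(\sigma>2)\le P(\chi^2_N\le N/2)\le e^{-N/16}$. By Cauchy–Schwarz,
$$E_{\Pi^0}\{(F+1)1_{\sigma>2}\}\le e^{O(s)-N/32}\to0.$$
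This proves the conditional statement. The full posterior is within $1-\pi(\mathbf t\mid Y)$ of the conditional one in total variation, so (2) gives the last assertion. ∎
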